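# Sparse Coefficients Mask Outliers: The Minimax Rate for the Contamination Vector in High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the responses in a regression are corrupted, one often wants to know which were altered and by how much. With $n$ observations, $p$ covariates, $s$ nonzero coefficients and $o$ outliers, Liu and Yang (2026) estimate the normalized contamination vector at the rate $\sigma(\sqrt{o\log n/n}+s\log p/n)$. We determine how far this can be improved. Suppose that $p\ge n^{1+\kappa}$ and $n\ge \max(s\log^{1+\kappa}p,\,o\log n)$. Conditionally on a Gaussian design, the minimax rate is
$$
\sigma\sqrt{\frac hn}+\frac{\sigma s}{n}\left\{\log\Big(1+\frac{ph}{s^2}\Big)+\frac{\log p}{\log(n/s)}\right\},\qquad h=o\log\frac{en}{o}.
$$
Thus the factor $\log p$ is necessary for very sparse coefficients, disappears at intermediate sparsity, and returns, up to $\log\log p$, at nearly linear sparsity. The same rate gives the outlier size needed to locate most outliers. If the coefficients are instead fixed before the design is drawn, the whole term in $s$ can be removed, even against an adversary who sees the noise.

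## 1 Introduction

Robust regression usually treats contamination as a nuisance. In outlier detection it is the quantity of interest. We study its estimation in the model
$$
Y=X\beta^*+\sqrt n\,\theta^*+\xi, \tag{1.1}
$$
where $X\in\mathbb R^{n\times p}$, $\|\beta^*\|_0\le s$, $\|\theta^*\|_0\le o$, and $\xi\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$.

A random design admits two notions of risk. The *conditional* risk draws $X$ first and then takes the worst case over the parameters, as in fixed-design regression. Proofs based on restricted isometry control this risk. The *unconditional* risk fixes $\beta^*$ before $X$ is drawn. For the estimation of $\theta^*$, we show that the two can differ by a power of $n$.

### 1.1 Literature review

**Adversarial contamination.** Penalized estimators for (1.1) were studied by She and Owen (2011), Nguyen and Tran (2013) and Dalalyan and Thompson (2019). Existing lower bounds concern the coefficients (Gao, 2020; Diakonikolas et al., 2026) or the pair $(\beta^*,\theta^*)$ (She et al., 2022). Liu and Yang (2026, Theorem 1) separate the two errors. Their AC-IHT algorithm satisfies
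$$
\|\hat\theta-\theta^*\|_2\lesssim\sigma\Big(\sqrt{\frac{o\log n}{n}}+\frac{s\log p}{n}\Big) \tag{1.2}
$$
on an event that does not involve the parameters, so (1.2) is a conditional bound. To our knowledge, it is the best one available, and no lower bound for its second term is known.

**Functionals of a sparse vector.** Estimating $\theta^*_i$ requires estimating the dense functional $X_{i,\cdot}\beta^*$. In the sequence model, the rate for the sum of the coordinates has an elbow at $s=\sqrt p$ (Collier et al., 2017). In regression, Cai and Guo (2017), Javanmard and Montanari (2018) and Xie and Huang (2026) study fixed functionals under the unconditional risk. Armstrong et al. (2020) treat fixed designs under convex constraints. Chen et al. (2026) separate the two orders of quantifiers for $\ell_\infty$ recovery, but their lower bound lets the adversary choose the noise. In our problem the noise is Gaussian, the constraint is exact sparsity, and the relevant rows are unknown.

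### 1.2 Motivation and inspiration

Liu and Yang (2026, Remark 4) explain (1.2) by a duality: from the viewpoint of $\theta^*$, it is $X\beta^*$ that contaminates the data. The same term enters their signal condition on $\theta^*$. Their lower bounds cover only the other half of this duality. We therefore ask:

> *Can a sparse coefficient vector really hide outliers far above the noise level? If so, is $s\log p/n$ the exact price?*

Several earlier ideas enter our answer. For the lower bounds we use the second-moment calculation of Ingster et al. (2010) and Verzelen (2012), and we match characteristic functions on a band as in Cai and Jin (2010) and Kotekal and Gao (2024). We also use Kashin's representation (see Lyubarskii and Vershynin, 2010) and a Cornish–Fisher expansion, whose use for couplings in fixed dimension appears in Davie (2014). The upper bounds use higher-order concentration (Adamczak and Wolff, 2015) and the stability of the exponential mechanism (McSherry and Talwar, 2007; Dwork et al., 2015).

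### 1.3 Main contributions

Define
$$
h=o\log\frac{en}o,\quad \ell_1=\log\Big(1+\frac{ph}{s^2}\Big),\quad \ell_2=\frac{\log p}{\log(n/s)},\quad \psi=\sqrt{\frac hn}+\frac{s(\ell_1+\ell_2)}{n}.
$$

- **Minimax lower bounds.** Conditionally on the design, no estimator beats the rate $\sigma\psi$, and entries of $\theta^*$ of size $c\sigma\psi/\sqrt o$ cannot be located. The term $\ell_2$ comes from a prior with dependent coordinates, which cancels the odd cumulants of $X\beta^*$ up to an order proportional to $\ell_2$.
- **A matching estimator.** A nonlinear correction of a pilot estimator attains $\sigma\psi$, with no logarithmic gap.
- **Separation of the two risks.** The unconditional rate is $\sigma\sqrt{h/n}$.

**Table 1.** The optimal replacement for $s\log p/n$ in (1.2).

| Risk | Regime | Optimal term |
|---|---|---|
| Conditional | $s^2\le(ph)^{1-c}$ | $s\log p/n$ |
| Conditional | $s^2\ge ph$ and $s\le n^{1-c}$ | $s/n$ |
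| Conditional | $s^2\ge ph$ and $s\asymp n/\log^Cp$, $C>1$ | $s\log p/(n\log\log p)$ |
| Unconditional | all | $0$ |

For example, let $p=n^{3/2}$, $s=n^{0.9}$ and $o=1$. Conditionally, a response shifted by $cn^{0.4}\sigma$ cannot be located. Unconditionally, a shift of $C\sigma\sqrt{\log n}$ can.

### 1.4 Organization of the paper

Section 2 defines the estimator, and Section 3 states the upper and lower bounds. Section 4 treats the unconditional risk and lists limitations. The proofs are in the appendices.

**Notation.** The constants $c,C>0$ may change from line to line. They depend only on $\kappa$ in Assumption 2 unless stated otherwise, and $n$ is assumed large. We write $a_n\prec b_n$ if $a_n/b_n\to0$. "With high probability" means with probability tending to one. The norm $\|\cdot\|_2$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Euclidean norm of a tensor. We write $X_j$ for column $j$, and $A_S$, $A_{O,S}$ for submatrices. The derivative in direction $a$ is $\partial_a$, and $Z$ denotes an independent $\mathcal N(0,1)$ variable.

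## 2 Two-stage Estimator

Let $A$ have columns $a_j=X_j/\|X_j\|_2$. Draw an independent copy $\tilde\xi$ of $\xi$, and set $Y'=(Y+\tilde\xi)/(\sqrt2\sigma)$ and $Y''=(Y-\tilde\xi)/(\sqrt2\sigma)$. Given $X$, these are independent $\mathcal N(Ab+\gamma,I_n)$ vectors, where
$$
b_j=\frac{\|X_j\|_2\,\beta_j^*}{\sqrt2\sigma},\qquad \gamma=\frac{\sqrt n\,\theta^*}{\sqrt2\sigma}.
$$

### 2.1 The first stage: pilot estimation

**Step 1.** Let $(\hat b,\hat\gamma)$ minimize $\|Y'-Ab'-\gamma'\|_2$ over $\|b'\|_0\le s$ and $\|\gamma'\|_0\le o$. Put $R=Y''-A\hat b-\hat\gamma$.

### 2.2 The second stage: flat trigonometric correction

The pilot misses coefficients below the noise level, and their effects on a given row can add up. A linear correction would pick up the errors in all $p$ correlations $a_j^\top R$. We use a correction that stays close to the identity but is very flat at zero. Set
$$
\varepsilon=\sqrt{\frac{s\log p}{n}},\qquad k=\Big\lceil \ell_1+\frac{4\log p}{\log(1/\varepsilon)}\Big\rceil,\qquad B=p^{\kappa/12}.
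$$
Write $\arcsin y=\sum_{l\ge0}\alpha_ly^{2l+1}$, so that $\alpha_l\ge0$ and $\sum_l\alpha_l=\pi/2$. For $T>0$ define
$$
g_T(z)=z-\frac{2k}{T}\sum_{l=0}^{k-1}\alpha_l\sin^{2l+1}\Big(\frac{Tz}{2k}\Big),\qquad f_T(z)=\mathbf E\,g_T(z+\mathrm iZ).
$$
Passing from $g_T$ to $f_T$ multiplies each $\sin(\omega z)$ by $e^{\omega^2/2}$. Hence $\mathbf Ef_T(z+Z)=g_T(z)$.

Let $\mathcal U$ be a union of $1/2$-nets of the unit spheres of all coordinate subspaces of dimension $2o$, with $|\mathcal U|\le\binom n{2o}5^{2o}\le e^{Ch}$.

**Step 2.1.** For $u\in\mathcal U$, put $x_j=\sqrt n\,u^\top a_j$ and $T_j=\eta\min(|x_j|,\sqrt{\log p})$, where the constant $\eta$ is fixed in Appendix B. Compute
$$
\hat L_u=u^\top(Y''-A\hat b)-\frac{\mathbf 1(ph\le Bs^2)}{\sqrt n}\sum_{j=1}^px_jf_{T_j}(a_j^\top R).
$$

**Step 2.2.** Let $\tilde\gamma$ minimize $\max_{u\in\mathcal U}|\hat L_u-u^\top\gamma'|$ over $\|\gamma'\|_0\le o$. Output $\tilde\theta=\sigma\sqrt{2/n}\,\tilde\gamma$.

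## 3 Theoretical Guarantees

**Assumption 1 (Gaussian design).** The entries of $X$ are independent $\mathcal N(0,1)$ variables.

**Assumption 2 (Dimension and sample size).** We have $s,o\ge1$ and, for a fixed $\kappa\in(0,1]$, $p\ge n^{1+\kappa}$ and $n\ge\max(s\log^{1+\kappa}p,\ o\log n)$.

**Proposition 1 (Design regularity).** *Let $H=s\log p+h$. Under Assumptions 1 and 2, the following hold with high probability, for an absolute constant $c_0>0$.*

1. *For $|S|\le4s$ and $|O|\le4o$, both $\|A_S^\top A_S-I\|_2$ and $\|A_{O,S}\|_2$ are at most $C\sqrt{H/n}$. Also $\max_{i\ne j}|a_i^\top a_j|\le C\sqrt{\log p/n}$.*
2. *For all $w\in\mathbb R^p$, $\|\sum_jw_ja_ja_j^\top\|_2\le C(\|w\|_\infty+\|w\|_1\log p/n)$.*
3. *For all $\|z\|_2\le2\sqrt n$ and $\alpha>0$, $\sum_j\min\{\alpha e^{c_0(a_j^\top z)^2},B\}\le C(\alpha p+Bn)$.*

### 3.1 Property of the two-stage estimation

**Theorem 1 (Upper bound).** *Under Assumptions 1 and 2, on the event of Proposition 1,*
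$$
\sup_{\|\beta^*\|_0\le s,\ \|\theta^*\|_0\le o}\mathbf P\big(\|\tilde\theta-\theta^*\|_2>C\sigma\psi\ \big|\ X\big)\le2e^{-h}.
$$

**Corollary 1 (Selection error).** *Suppose also that every nonzero $|\theta_i^*|$ is at least $a$, and let $\tilde O=\{i:|\tilde\theta_i|\ge a/2\}$. With the same probability, $|\tilde O\,\triangle\operatorname{supp}(\theta^*)|\le C\sigma^2\psi^2/a^2$.*

Indeed, each selection error contributes at least $a^2/4$ to $\|\tilde\theta-\theta^*\|_2^2$. So the number of errors is $\prec o$ when $a\succ\sigma\psi/\sqrt o$.

**Remark 1 (A fast second stage).** If $phB\le s^2$, Theorem 1 remains true with every $T_j$ equal to $T=\eta\sqrt{\log p}$. The second stage then reduces to keeping the $o$ largest entries, in absolute value, of $Y''-A\hat b-\sum_ja_jf_T(a_j^\top R)$. See the end of Appendix B.

### 3.2 Minimax lower bounds

Let $\Theta(o,a)$ be the set of vectors with exactly $o$ nonzero entries, each of magnitude at least $a$.

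**Theorem 2 (Estimation and selection lower bounds).** *Let Assumption 1 hold, with $p\ge n^{1+\kappa}$ and $n\ge\max(s\log p,\ o\log n)$. For every $\varrho\in(0,1)$ there is $c=c(\kappa,\varrho)>0$ such that, for large $n$ and with probability at least $1-\varrho$ over $X$,*
$$
\inf_{\hat\theta}\ \sup_{\|\beta^*\|_0\le s,\ \|\theta^*\|_0\le o}\mathbf P\big(\|\hat\theta-\theta^*\|_2\ge c\sigma\psi\ \big|\ X\big)\ge\frac14, \tag{3.1}
$$
$$
\inf_{\hat O}\ \sup_{\|\beta^*\|_0\le s,\ \theta^*\in\Theta(o,\,c\sigma\psi/\sqrt o)}\mathbf P\Big(|\hat O\,\triangle\operatorname{supp}(\theta^*)|\ge \frac o2\ \Big|\ X\Big)\ge\frac14. \tag{3.2}
$$
*The infima include randomized procedures.*

Theorems 1 and 2 identify the minimax rate. The term $\ell_2$ rests on the following construction, which hides a shift in any prescribed direction.

**Proposition 2 (Masking).** *Let Assumption 1 hold, with $p\ge n^{1+\kappa}$ and $\sqrt n\le s\le n/\log n$. Fix a unit vector $u\in\mathbb R^n$. With high probability over $X$, there are random $s$-sparse vectors $\beta^0,\beta^1$, independent of $\xi$, and a number*
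$$
\rho\ge c\,\frac{\sigma s}{\sqrt n}\cdot\frac{\log n}{\log(n/s)}
$$
*such that, given $X$, the total variation distance between $X\beta^1+\xi$ and $X\beta^0+\rho u+\xi$ tends to zero.*

**Remark 2 (The signal condition on $\theta^*$).** Assumption 4 of Liu and Yang (2026) asks that the nonzero entries of $\theta^*$ exceed $C\sigma\{\sqrt{\log n/n}+s\log p/(n\sqrt o)\}$. They use it together with a signal condition on $\beta^*$. With no condition on $\beta^*$, Corollary 1 and (3.2) show that $\sigma\psi/\sqrt o$ is the threshold for locating most outliers. In particular, the factor $1/\sqrt o$ is intrinsic to that task.

## 4 Discussion

### 4.1 Extension to the unconditional risk

The priors behind $\ell_1$ and $\ell_2$ depend on $X$. The next result shows that they must.

**Theorem 3 (Unconditional rate).** *Under Assumptions 1 and 2, there is a randomized estimator $\check\theta$ with the following property. Let $\beta^*$ be deterministic and $s$-sparse, and let $\theta^*$ be any $o$-sparse function of $(X,\xi)$. Then $\|\check\theta-\theta^*\|_2\le C\sigma\sqrt{h/n}$ with high probability, uniformly over these choices. This rate is optimal.*

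### 4.2 Limitations and future directions

Our estimators use $s$, $o$, $\sigma$ and Gaussianity, and we do not claim that they run in polynomial time. The lower bounds also apply to the sub-Gaussian class of Liu and Yang, since it contains our model. Theorem 1 does not cover the window $n/\log^{1+\kappa}p<s\le cn/\log p$. There Theorem 2 shows that the second term of (1.2) is optimal up to a factor $\log\log p$. Removing that factor, and treating $p=n^{1+o(1)}$, remain open.

## A Proof of Proposition 1

For $d\ge d'$, the singular values of a $d\times d'$ standard Gaussian matrix lie within $\sqrt{d'}+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Apply this to the columns and submatrices of $X$, and take union bounds. This gives part 1 and, for an absolute constant $C_0\ge1$,
$$
\|A_J\|_2^2\le C_0\{1+|J|\log(ep/|J|)/n\}\quad\text{for all nonempty }J\subset[p]. \tag{A.1}
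$$
Part 2 follows by integrating (A.1) over the level sets $J=\{j:|w_j|>t\}$.

For part 3, take $y\ge1$ and $J=\{j:|a_j^\top z|>y\}$. By (A.1), $|J|y^2\le4C_0\{n+|J|\log(ep/|J|)\}$. With $c_0=1/(16C_0)$, this gives $|J|\le8C_0n+ep\,e^{-2c_0y^2}$. The same bound is trivial for $y<1$. So for $t\ge\alpha$, at most $8C_0n+ep(\alpha/t)^2$ summands exceed $t$. Integrating over $t\le B$, with the bound $p$ for $t<\alpha$, proves part 3. ∎

## B Proof of Theorem 1

We reduce the problem to a single direction $u$, and then bound the bias and the fluctuation of $\hat L_u$.

### B.1 Preliminary

Put $\delta=b-\hat b$, $\zeta=\gamma-\hat\gamma$ and $\mu=A\delta+\zeta$. By the least squares inequality, $\|\mu\|_2$ is at most twice the largest norm of a projection of the noise in $Y'$ onto a span of $2s$ columns and $2o$ coordinate vectors. There are at most $e^{CH}$ such spans, and $H\prec n$. A chi-squared bound and Proposition 1(1) therefore give
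$$
\|\mu\|_2+\|\delta\|_2+\|\zeta\|_2\le C\sqrt H \tag{B.1}
$$
with probability at least $1-e^{-h}$. We condition on such a $Y'$. Then $R=\mu+\xi''$ with $\xi''\sim\mathcal N(0,I_n)$.

The net property gives $\|\tilde\gamma-\gamma\|_2\le4\max_{u\in\mathcal U}|\hat L_u-u^\top\gamma|$. Let $q=h+\log(3|\mathcal U|)\le Ch$. It suffices to show, for each $u\in\mathcal U$, that
$$
\mathbf P\big(|\hat L_u-u^\top\gamma|>C\sqrt n\,\psi\big)\le3e^{-q}. \tag{B.2}
$$

If $ph>Bs^2$, the error is $u^\top A\delta+u^\top\xi''$. Here $|u^\top A\delta|\le CH/\sqrt n\le C(\sqrt h+s\log p/\sqrt n)$ and $\ell_1\ge c\log p$, so (B.2) holds.

From now on let $ph\le Bs^2$. Assumption 2 then gives
$$
p\le n^3,\quad B\le n^{\kappa/4},\quad h\le sn^{-3\kappa/4},\quad H\le2s\log p,\quad hpe^{-k}\le s^2. \tag{B.3}
$$
It also gives $\varepsilon\to0$ and $\log(1/\varepsilon)\asymp\log(n/s)$. Thus $8\le k\le C(\ell_1+\ell_2)$.

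Write $g_j=x_jg_{T_j}$, $f_j=x_jf_{T_j}$ and $F=\sum_jf_j(a_j^\top R)$. Then
$$
\hat L_u-u^\top\gamma=u^\top\xi''+(x^\top\delta-F)/\sqrt n.
$$
It remains to show that $|F-x^\top\delta|\le Csk$ with probability at least $1-2e^{-q}$.

Let $C_1=11+9/c_0$, and fix $\eta$ by $C_1\eta^2=\min(c_0,\kappa/12)$. Then $e^{C_1T_j^2}\le\min(e^{c_0x_j^2},B)$. Proposition 1(3) with $z=\sqrt n\,u$ yields
$$
\sum_je^{C_1T_j^2}\le Cp. \tag{B.4}
$$

Put $K_j=\pi k|x_j|/T_j\le Ck\max(1,|x_j|/\sqrt{\log p})$. The function $g_j(z)-x_jz$ is a sum of sines with frequencies at most $T_j$, and the absolute values of its coefficients sum to at most $K_j$. It follows from this and from the arcsine series that, for real $z$,
$$
|g_j(z)-x_jz|\le K_j,\qquad |g_j^{(l)}(z)|\le2K_jT_j^l\ \ (l\ge1),\qquad g_j^{(l)}(0)=0\ \ (l\le2k). \tag{B.5}
$$

### B.2 Bias

Let $\mu_j=a_j^\top\mu$ and $\Delta_j=\mu_j-\delta_j$. Let $S$ consist of $\operatorname{supp}(\delta)$, the indices of the $s$ largest $|x_j|$, and the indices of the $s$ largest $|\Delta_j|$. Then $|S|\le4s$ and $\Delta_S=(A_S^\top A_S-I)\delta_S+A_S^\top\zeta$. Proposition 1(1) and (B.1) give
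$$
\|x_S\|_2\le C\sqrt{s\log p},\qquad\|\Delta_S\|_2\le C\varepsilon\sqrt{s\log p},\qquad\sum_{j\in S}K_j^2\le Csk^2.
$$
For $j\notin S$ it follows that $K_j\le Ck$ and $|\mu_j|=|\Delta_j|\le C\varepsilon\sqrt{\log p}$. Hence $eT_j|\mu_j|/k\le C\varepsilon\log(1/\varepsilon)\le\sqrt\varepsilon$. By (B.5) and Taylor's formula, for $j\notin S$ and $0\le l\le k$,
$$
|g_j^{(l)}(\mu_j)|\le2K_jT_j^l\frac{(T_j|\mu_j|)^{2k+1-l}}{(2k+1-l)!}\le CkT_j^l\,\varepsilon^{k/2}\le CkT_j^l\,p^{-2}. \tag{B.6}
$$
Since $\mathbf EF=\sum_jg_j(\mu_j)$ and $\varepsilon\log p\le k$,
$$
|\mathbf EF-x^\top\delta|\le\sum_{j\in S}K_j+\|x_S\|_2\|\Delta_S\|_2+\sum_{j\notin S}|g_j(\mu_j)|\le Csk.
$$

### B.3 Fluctuation

For a Lipschitz function $\Phi$ of a standard Gaussian vector and $q\ge2$, Pisier (1986) gives
$$
\|\Phi-\mathbf E\Phi\|_{L^q}\le C\sqrt q\,\big\|\|\nabla\Phi\|_2\big\|_{L^q}. \tag{B.7}
$$
Split $F=F_1+F_2$ into the sums over $S$ and $S^c$. Since $|f_j'|\le CK_jB$, the function $F_1$ is $CBk\sqrt s$-Lipschitz. By (B.7) and (B.3), $\|F_1-\mathbf EF_1\|_{L^q}\le CBk\sqrt{sh}\le Csk$.

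Applying (B.7) to $F_2$ and then to $\|\nabla F_2\|_2$ gives
$$
\|F_2-\mathbf EF_2\|_{L^q}\le C\sqrt h\,\mathbf E\|\nabla F_2\|_2+Ch\,\big\|\|\nabla^2F_2\|_2\big\|_{L^q}. \tag{B.8}
$$

**The gradient.** The Hermite expansion gives
$$
\mathbf E\|\nabla F_2\|_2^2=\sum_{l\ge1}\frac1{(l-1)!}\sum_{i,j\notin S}(a_i^\top a_j)^l\,g_i^{(l)}(\mu_i)\,g_j^{(l)}(\mu_j).
$$
The matrix $((a_i^\top a_j)^l)_{ij}$ has norm at most $p$. For $l>k\ge8$ its norm is at most $1+p(C\log p/n)^4\le2$. Use (B.6) for $l\le k$ and (B.5) for $l>k$. Since $\sum_{l>k}T^{2l}/(l-1)!\le e^{-k}e^{6T^2}$, we obtain
$$
\mathbf E\|\nabla F_2\|_2^2\le Ck^2(p^{-3}+e^{-k})\sum_je^{6T_j^2}\le Ck^2s^2/h,
$$
where the last step uses (B.3) and (B.4).

**The Hessian.** Let $j\notin S$. For complex $z$, (B.5) gives
$$
|g_j''(z)|\le CkT_j^2\sum_{l\ge k}\frac{(T_j|z|)^l}{l!}\le CkT_j^2e^{-k}e^{3T_j|z|}.
$$
For real $z$ we have $f_j''(z)=\mathbf Eg_j''(z+\mathrm iZ)$, and so
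$$
|f_j''(z)|\le CkT_j^2e^{-k}e^{3T_j|z|+9T_j^2/2}\le Cke^{-k}\big(e^{C_1T_j^2}+e^{c_0z^2}\big).
$$
We also have $|f_j''|\le K_jT_j^2e^{T_j^2/2}\le CkB$.

On the event $\|R\|_2\le2\sqrt n$, these bounds, (B.4) and Proposition 1(3) give $\sum_{j\notin S}|f_j''(a_j^\top R)|\le Ck(pe^{-k}+Bn)$. By Proposition 1(2) and (B.3),
$$
\|\nabla^2F_2\|_2\le Ck\,(B+pe^{-k}/n)\log p\le Csk/h.
$$
The complementary event has probability at most $e^{-n/8}$, and $\|\nabla^2F_2\|_2\le CkpB$ always. Since $n/q\ge cn^{3\kappa/4}$, that event contributes at most $CkpBe^{-n/(8q)}\le k$ to the $L^q$ norm.

Thus (B.8) is at most $Csk$. Markov's inequality for the $q$th moments of $F_1-\mathbf EF_1$ and $F_2-\mathbf EF_2$ proves (B.2). ∎

For Remark 1, the choice $T_j=\eta\sqrt{\log p}$ changes only the right side of (B.4), which becomes $pB$. The hypothesis $phB\le s^2$ absorbs this factor. The statistic $\hat L_u$ is then linear in $u$, and (D.1) below applies.

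## C Proof of minimax lower bounds

We take $\sigma=1$, write $\gamma=\sqrt n\,\theta^*$, and treat the three terms of $\psi$ in turn.

### C.1 Preliminary

By the thresholding argument of Corollary 1, (3.2) implies (3.1) with a smaller constant. For $|O|=o$, let $u_O=\mathbf 1_O/\sqrt o$. Call $\rho$ *hard* if (3.2) holds with the supremum over $s$-sparse $\beta^*$ and over $\gamma=\rho'u_O$ with $\rho'\ge\rho$. We must show that $c\sqrt n\,\psi$ is hard.

A greedy choice gives a family $\mathcal O$ of $o$-sets with pairwise intersections at most $o/2$ and $|\mathcal O|\ge2^{-o}(n/o)^{o/2}\ge e^{h/4}$. Any $\hat O$ with $|\hat O\triangle O|<o/2$ identifies $O\in\mathcal O$. Let $P_O$ be the law of $Y$ given $X$ under a prior indexed by $O$. By Fano's inequality, the average probability of misidentifying $O$ is at least $3/4$ whenever some $Q$ satisfies
$$
\frac1{|\mathcal O|}\sum_{O\in\mathcal O}\mathrm{KL}(P_O\,\|\,Q)\le\frac h{32}. \tag{C.1}
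$$
Taking $\beta^*=0$, $\gamma=\sqrt h\,u_O/4$ and $Q=\mathcal N(0,I_n)$ shows that $\sqrt h/4$ is hard.

The other two terms need attention only when they are not already dominated. Since $\ell_2\ge1$, we need the term $\ell_1$ only when it exceeds a large constant $L_0(\kappa,\varrho)$. If $p>n^3$, then $\ell_2\le\log p\le3\ell_1$. If $p\le n^3$ and $s<\sqrt n$, then $s\ell_2/\sqrt n\le6$. So we need the term $\ell_2$ only when $p\le n^3$ and $s\ge\sqrt n$.

### C.2 The term $\ell_1$

Put $t^2=\kappa\ell_1/24$, $r^2=st^2/n$ and $\rho=st^2/\sqrt n$. Since $\ell_1\le2\log p$, we have $r^2\le1/12$. We may assume $\rho\ge\sqrt h$.

For $u=u_O$, let $J=\{j:u^\top X_j\ge t\}$. By Chernoff's bound, with high probability $|J|\ge cpe^{-t^2}\ge n^{1+\kappa/2}$ for all $O\in\mathcal O$ simultaneously. Choose a uniformly random $s$-subset $S\subset J$, and set
$$
\beta^*=-\frac t{\sqrt n}\mathbf 1_S,\qquad\gamma=(-u^\top X\beta^*+rZ)\,u.
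$$
Since $-u^\top X\beta^*\ge\rho$, the coefficient of $u$ in $\gamma$ exceeds $\rho/2$ with high probability. Take $Q=\mathcal N(0,(1+r^2)I_n)$. The component $u^\top Y=rZ+u^\top\xi$ has its law under $Q$ and is independent of the other components.

Condition on $X^\top u$. In an orthonormal basis of $u^\perp$, the remaining data are $n-1$ independent rows of an uncontaminated Gaussian regression, and their design is independent of $\beta^*$. Let $L_\beta$ be the likelihood ratio of one row against the law under which the response is an independent $\mathcal N(0,1+r^2)$ variable. For two draws $\beta,\beta'$ of the prior, Mehler's formula gives
$$
\mathbf E\,L_\beta L_{\beta'}=\Big(1-\frac{\beta^\top\beta'}{1+r^2}\Big)^{-1}\le e^{2\beta^\top\beta'}.
$$
Now use $\mathrm{KL}\le\log(1+\chi^2)$, and bound the hypergeometric moment generating function by the binomial one. When $|J|\ge cpe^{-t^2}$,
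$$
\mathbf E\big[\mathrm{KL}(P_O\|Q)\,\big|\,X^\top u\big]\le\log\mathbf Ee^{2t^2|S\cap S'|}\le\frac{s^2e^{2t^2}}{|J|}\le\frac{Cs^2e^{3t^2}}p\le Che^{-\ell_1/2}.
$$
For $L_0$ large, Markov's inequality gives (C.1) with probability at least $1-\varrho/2$ over $X$. Hence $\rho/2$ is hard.

### C.3 The term $\ell_2$

Apply Proposition 2 to $u=(u_O-u_{O'})/\sqrt2$, with $O$ and $O'$ disjoint. The laws of $X\beta^1+\rho u_{O'}/\sqrt2+\xi$ and $X\beta^0+\rho u_O/\sqrt2+\xi$ are then at vanishing total variation distance. So $\rho/\sqrt2\ge cs\ell_2/\sqrt n$ is hard. This proves Theorem 2, given Proposition 2. ∎

### C.4 Proof of Proposition 2

The proof has three steps. One block of columns is made to imitate an arbitrary short vector. A second block creates a large shift along $u$, at the cost of unwanted odd cumulants. A short random vector then cancels those cumulants.

Let $\mathcal G$ be the class of functions $g(\mu)=\mathbf Ef(\mu+\xi)$ with $|f|\le1$. To compare two laws in total variation after adding $\xi$, it suffices to compare their integrals of each $g\in\mathcal G$. The Hermite expansion of $f(\mu+\cdot)$ gives $\sum_l\|\nabla^lg(\mu)\|_F^2/l!\le1$.

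We use the odd measures $\Lambda_k$ and the numbers $\lambda_k\asymp k/\sqrt{\log n}$ of Lemma 1. Since $\Lambda_k(\mathbb R)=0$, the compound Poisson law with jump measure $\nu+\tau\Lambda_k$ has $\tau$-derivative equal to its convolution with $\Lambda_k$.

**Step 1 (Imitating short vectors).** Let $a_j=X_j/\|X_j\|_2$ for $j\le p/2$. By symmetrization and contraction,
$$
\mathbf E\sup_{\|z\|_2=1}\Big|\sum_{j\le p/2}\big(|a_j^\top z|-\mathbf E|a_j^\top z|\big)\Big|\le4\sqrt p\prec p/\sqrt n.
$$
With high probability, therefore, $\sum_{j\le p/2}|a_j^\top z|\ge cp\|z\|_2/\sqrt n$ for all $z$. By duality, every $w\in\mathbb R^n$ equals $\sum_{j\le p/2}v_ja_j$ for some $v$ with $\|v\|_\infty\le C\sqrt n\|w\|_2/p$. We take the shortest such $v$.

Put $\epsilon_0=s/(16p)$. There is $\rho_0\asymp s/\sqrt{n\log n}$ such that $\|w\|_2\le\rho_0$ implies $\|v\|_\infty\le\epsilon_0\lambda_1$. For such $w$ and $\tau\in[0,1]$, let the $b_j(\tau)$ be independent compound Poisson variables with the nonnegative jump measures $\epsilon_0|\Lambda_1|+\tau(v_j/\lambda_1)\Lambda_1$. By Lemma 1, for $g\in\mathcal G$,
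$$
\Big|\frac{d}{d\tau}\mathbf E\,g\Big(\sum_{j\le p/2}b_j(\tau)a_j+(1-\tau)w\Big)\Big|\le p\epsilon_0n^{-2}\le\frac1n.
$$
Let $\pi_w$ be the law of the coefficient vector with entries $b_j(1)/\|X_j\|_2$, and let $V=\sum_{j\le p/2}b_j(0)a_j$. We have shown that
$$
\mathrm{TV}(X\beta+\xi,\ V+w+\xi)\le1/n\qquad\text{for }\beta\sim\pi_w,\ \|w\|_2\le\rho_0. \tag{C.2}
$$
The law of $V$ does not depend on $w$, so (C.2) can also be used for random $w$. The number of jumps is Poisson with mean at most $s/4$.

**Step 2 (Creating the shift).** Let $t^2=(\kappa/4)\log n$. With high probability, at least $N=\lceil n^{1+\kappa/2}\rceil$ indices $j>p/2$ satisfy $u^\top X_j\in[t,2t]$. Let $J$ consist of the first $N$ of them. For $j\in J$, let $\tilde X_j$ be the projection of $X_j$ on $u^\perp$, and write
$$
X_j/\|\tilde X_j\|_2=a_j+\vartheta_ju,\qquad a_j\in u^\perp.
$$
These $a_j$ are independent and uniform on the unit sphere of $u^\perp$. With high probability, $\vartheta_j\asymp\sqrt{\log n/n}$ for all $j\in J$.

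With $\iota$ from Lemma 2, set
$$
k=1+\Big\lfloor\frac{\iota\log n}{4\log(n/s)}\Big\rfloor,\qquad\epsilon=\frac s{16N}.
$$
For $j\in J$, let the $b_j(\tau)$ be independent compound Poisson variables with jump measure $\epsilon(|\Lambda_k|+\tau\Lambda_k)$. Again the number of jumps has mean at most $s/4$. The coefficients $b_j(\tau)/\|\tilde X_j\|_2$ contribute $P_\tau+S_\tau u$ to $X\beta$, where
$$
P_\tau=\sum_{j\in J}b_j(\tau)a_j,\qquad S_\tau=\sum_{j\in J}\vartheta_jb_j(\tau).
$$
By Lemma 1 and $s\ge\sqrt n$,
$$
\mathbf ES_\tau=\tau\rho,\qquad\rho:=\epsilon\lambda_k\sum_{j\in J}\vartheta_j\asymp\frac{sk}{\sqrt n},\qquad\operatorname{Var}S_\tau\le\frac{Csk^2}{n}\prec\rho_0^2. \tag{C.3}
$$
Lemma 1 also gives, for $g\in\mathcal G$ and every $\mu$,
$$
\Big|\frac d{d\tau}\mathbf Eg(\mu+P_\tau)-\mathbf E\mathcal Lg(\mu+P_\tau)\Big|\le\frac1n,\qquad\mathcal L=\epsilon\sum_{j\in J}\ \sum_{l\le k,\ l\text{ odd}}\frac{\lambda_k^l}{l!}\,\partial_{a_j}^l. \tag{C.4}
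$$

**Step 3 (Cancelling the cumulants).** Let $d=n-1$ and $r=\rho_0/(4\sqrt n)\le1$, so that $\lambda_k/r\le Ckn/s$. We apply Lemma 2 on $u^\perp$ with
$$
c_l=-\frac{N\epsilon}{d}\cdot\frac{(\lambda_k/r)^l}{l!}\qquad(l\le k\text{ odd}).
$$
Its hypotheses hold because $2k\le\log n\le n/s$, which gives
$$
(2k)^k\le n^{\iota/4}\log n,\qquad|c_l|\le Ck\,(n/s)^{3(k-1)}\le Ck\,n^{3\iota/4}.
$$
Put $W_\tau=r(G+D_\tau(G))$, with $G$ independent of the jumps. Lemma 2, applied to $z\mapsto g(\mu+rz)$, gives
$$
\Big|\frac d{d\tau}\mathbf Eg(\mu+W_\tau)+\mathbf E\mathcal Lg(\mu+W_\tau)\Big|\le\frac1d.
$$
When we differentiate $\mathbf Eg(P_\tau+W_\tau)$, this term in $\mathcal L$ cancels the one in (C.4). Hence
$$
\mathrm{TV}(P_1+W_1+\xi,\ P_0+W_0+\xi)\le2/d. \tag{C.5}
$$

For $\tau\in\{0,1\}$, put $w_\tau=W_\tau-(S_\tau-\tau\rho)u$. By Lemma 2 and (C.3), $\|w_\tau\|_2\le\rho_0$ with high probability. Let $\beta^\tau$ have the coefficients of Step 2 on $J$. Given these and $G$, draw its coefficients with $j\le p/2$ from $\pi_{w_\tau}$. Set $\beta^\tau=0$ if $\|w_\tau\|_2>\rho_0$ or if more than $s$ jumps occur; both events have vanishing probability.

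By (C.2), $X\beta^\tau+\xi$ is at vanishing total variation distance from
$$
P_\tau+S_\tau u+w_\tau+V+\xi=P_\tau+W_\tau+\tau\rho u+V+\xi,
$$
where $V$ is independent of the other terms. Together with (C.5) and (C.3), this proves the proposition. ∎

## D Proof of Theorem 3

Take $\sigma=1$ and $\gamma=\sqrt n\,\theta^*$. The lower bound is the case $\beta^*=0$ of Section C.1.

Let $\mathcal Z$ be the set of $s$-sparse points of $n^{-1}\mathbb Z^p$, and let $Q(\beta)=\#\{i:|Y_i-X_{i,\cdot}\beta|>2\}$. Draw $\check\beta$ from $\{\beta\in\mathcal Z:Q(\beta)\le n/2\}$ with probability proportional to $e^{-Q(\beta)}$. If this set is empty or infinite, put $\check\beta=0$. Let $\check\gamma=\sqrt n\,\check\theta$ keep the $o$ largest entries, in absolute value, of
$$
Y-X\check\beta=\gamma+e,\qquad e=X(\beta^*-\check\beta)+\xi.
$$
On the union of their supports, $\check\gamma$ is at least as close to $\gamma+e$ as $\gamma$ is. Therefore
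$$
\|\check\gamma-\gamma\|_2\le2\max_{|I|=2o}\|e_I\|_2. \tag{D.1}
$$

Let $Q^0$ be the same count for the uncontaminated responses, so that $|Q-Q^0|\le o\prec n$. Apply the Vapnik–Chervonenkis inequality on each support, and use $s\log p\prec n$. This shows that
$$
Q(\beta)/n-\mathbf P\big\{(1+\|\beta-\beta^*\|_2^2)^{1/2}|Z|>2\big\}\to0
$$
in probability, uniformly over $s$-sparse $\beta$. So with high probability $\min_{\mathcal Z}Q\le n/10$, and $Q>n/2$ outside the deterministic set $\mathcal B=\{\beta\in\mathcal Z:\|\beta-\beta^*\|_2\le5\}$. Since $\log|\mathcal B|\le Cs\log p\prec n$, the law of $\check\beta$ is then at vanishing total variation distance from $\Pi\propto e^{-Q}\mathbf 1_{\mathcal B}$.

Fix $I$ with $|I|=2o$. Define $\Pi_I$ in the same way as $\Pi$, but from the uncontaminated responses outside $I$. The two counts differ by at most $3o$, so $\Pi\le e^{6o}\Pi_I$ pointwise. Moreover, $\Pi_I$ is independent of $(X_{I,\cdot},\xi_I)$. Given a draw from $\Pi_I$, the entries of $e_I$ are therefore independent centered Gaussians of variance at most $26$. For a draw from $\Pi$, we conclude that
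$$
\mathbf P\Big(\max_{|I|=2o}\|e_I\|_2^2>Ch\Big)\le\binom n{2o}e^{6o}\,\mathbf P(26\chi^2_{2o}>Ch)\le e^{-h}.
$$
Now (D.1) completes the proof. ∎

## E Technical Lemmas

**Lemma 1 (Jumps that act as derivatives).** *There is an absolute constant $c_*>0$ with the following property. For each integer $1\le k\le\log n$, put $\lambda_k=c_*k/\sqrt{\log n}$. There is an odd signed measure $\Lambda_k$ on $\mathbb R$ with*
$$
|\Lambda_k|(\mathbb R)\le2,\qquad\int y\,d\Lambda_k=\lambda_k,\qquad\int y^2\,d|\Lambda_k|\le C\lambda_k^2,
$$
*such that for all $g\in\mathcal G$, $\mu\in\mathbb R^n$ and unit vectors $a$,*
$$
\Big|\int g(\mu+ya)\,\Lambda_k(dy)-\sum_{l\le k,\ l\text{ odd}}\frac{\lambda_k^l}{l!}\,\partial_a^lg(\mu)\Big|\le n^{-2}.
$$

*Proof.* Let $T=3\sqrt{\log n}$ and $\hat\nu(\omega)=\int e^{\mathrm i\omega y}\nu(dy)$. Fix an even, smooth, compactly supported function $\chi$ equal to $1$ on $[-1,1]$. Let $\nu$ be the odd measure with $\hat\nu(\omega)=\mathrm i\omega\chi(\omega/T)$. The norm $\|\nu\|_*=\int(1+T|y|)^2d|\nu|$ is submultiplicative under convolution. By scaling, $\|\nu\|_*=C_*T$ for an absolute constant $C_*\ge1$.

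Put $\lambda=\lambda_k=k/(6C_*T)$ and
$$
\Lambda_k=\frac{\delta_\lambda-\delta_{-\lambda}}2-\sum_{l>k,\ l\text{ odd}}\frac{\lambda^l}{l!}\,\nu^{*l}.
$$
The series has $\|\cdot\|_*$-norm at most $\sum_{l>k}(k/6)^l/l!\le1$. This gives the two bounds on $|\Lambda_k|$. On $[-T,T]$ we have $\hat\Lambda_k(\omega)=\sum_{l\le k,\,l\text{ odd}}(\mathrm i\lambda\omega)^l/l!$, which gives the first moment.

Let $\phi$ be the standard normal density. Integrating out the noise orthogonal to $a$ gives $g(\mu+ya)=\int\tilde f(z)\phi(z-y)\,dz$ with $|\tilde f|\le1$. The error is therefore at most the $L^1$ norm of
$$
\varphi=\phi*\Lambda_k-\sum_{l\le k,\ l\text{ odd}}\frac{(-\lambda)^l}{l!}\,\phi^{(l)}.
$$
Its transform vanishes on $[-T,T]$. Elsewhere, since $\lambda\le T/54$,
$$
|\hat\varphi|+|\hat\varphi'|\le C|\omega|e^{\lambda|\omega|-\omega^2/2}\le Ce^{-\omega^2/3}.
$$
By Cauchy–Schwarz and Plancherel, $\|\varphi\|_{L^1}\le C(\|\hat\varphi\|_{L^2}+\|\hat\varphi'\|_{L^2})\le Cn^{-3}$. ∎

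**Lemma 2 (A high-dimensional Cornish–Fisher map).** *There is $\iota=\iota(\kappa)\in(0,1)$ with the following property. Let $a_1,\dots,a_N$ be independent and uniform on the unit sphere of $\mathbb R^d$, with $N\ge d^{1+\kappa/2}$. Suppose that $(2k)^k\le d^\iota$, that $|c_l|\le d^\iota$ for $1\le l\le k$, and that $c_l=0$ for even $l$. Let $G\sim\mathcal N(0,I_d)$.*

*With high probability over $(a_j)$, there is a polynomial map $(\tau,z)\mapsto D_\tau(z)\in\mathbb R^d$ with $D_0=0$ and $\mathbf E_G\|D_1(G)\|_2^2\prec d$, such that*
$$
\Big|\frac d{d\tau}\mathbf E_G\,g(G+D_\tau(G))-\frac dN\sum_{j=1}^N\sum_{l=1}^kc_l\,\mathbf E_G\,(\partial_{a_j}^lg)(G+D_\tau(G))\Big|\le\frac1d
$$
*for all $\tau\in[0,1]$ and all smooth $g$ with $\sup_z\|\nabla^lg(z)\|_F\le\sqrt{l!}$ for every $l$.*

*Proof.* **Diagrams.** A *diagram* of size $m$ and order $l\ge1$ is a tensor field
$$
U(z)=\Big(\frac dN\Big)^m\sum_{j_1,\dots,j_m=1}^N\ \prod_{\{v,v'\}\in E}(a_{j_v}^\top a_{j_{v'}})\ \prod_{v=1}^m(a_{j_v}^\top z)^{e_v}\ a_{j_{v_1}}\otimes\dots\otimes a_{j_{v_l}}.
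$$
Here $E$ is the edge multiset of a connected multigraph on $[m]$, with loops allowed. We require that, for each vertex $v$, the symbol $a_{j_v}$ occurs an odd number of times, and at most $k$ times. We claim that, averaging over both $G$ and $(a_j)$,
$$
\mathbf E\|U(G)\|_F^2\le m^{2m+1}(2km)^{2km}\,d\,(d/N)^m. \tag{E.1}
$$

Expand the square as a sum over $2m$ indices. The underlying graph is connected, because $l\ge1$. If some value is taken by exactly one of the $2m$ indices, the term is odd in that $a_j$ and has mean zero. The remaining terms have $q\le m$ distinct values, and there are at most $m^{2m}N^q$ of them for each $q$.

Fix one such term. Wick's formula for $G$ turns it into at most $(2km)^{km}$ products of inner products. Each product is indexed by a connected multigraph with $q$ vertices and $e\le km$ edges. For $a$ uniform on the sphere, $\mathbf Ea^{\otimes2i}$ is the sum over all pairings divided by $d(d+2)\cdots(d+2i-2)$. So the mean of each product is a sum over at most $(2km)^{km}$ ways of pairing the half-edges at every vertex.

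Each pairing has weight at most $d^{-e}$. It splits the edges into closed trails, and each trail contributes a factor $d$. The trails are edge-disjoint, so they are independent in the cycle space, which has dimension $e-q+1$. Each pairing therefore contributes at most $d^{1-q}$. Summing over $q\le m$ proves (E.1).

**Two operations.** For a diagram $U$ of order at least two, let $\partial^*U=\sum_i(z_i-\partial_i)U_{i,\cdots}$. This removes the first tensor factor $a$ and applies $a^\top z-\partial_a$ to the scalar factors. The result is a signed sum of at most $1+km$ diagrams of the same size.

For a diagram $D$ of order one and size $m'$, let $D\star U$ be obtained by replacing the first tensor factor $a$ of $U$ with $\partial_aD$. The derivative creates an edge between the two graphs. So $D\star U$ is a sum of at most $km'$ diagrams of size $m+m'$.

Neither operation changes the number of occurrences of any $a_{j_v}$. We extend both by linearity.

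**Construction.** Let $M=\lceil10/\kappa\rceil$ and $\Gamma_l=(d/N)\sum_ja_j^{\otimes l}$, which is a diagram for odd $l\le k$. For $m=1,\dots,M$ in turn, put $U_{k+1,m}=0$. Then, for $l=k,\dots,1$, define
$$
U_{l,m}=\mathbf 1(m=1)\,c_l\Gamma_l+\partial^*U_{l+1,m}-\mathbf 1(l\ge2)\sum_{i=1}^{m-1}D^{(i)}\star U_{l,m-i},
$$
and finally set $D^{(m)}=U_{1,m}/m$. Each $U_{l,m}$ is a linear combination of diagrams of order $l$ and size $m$.

Let $w_m$ bound the sum of the absolute coefficients of every $U_{l,m'}$ with $m'\le m$. We may take $w_1=k(2kM)^kd^\iota$ and $w_m=k^2M^2(2kM)^kw_{m-1}^2$. Since $M$ is a constant and $(2k)^k\le d^\iota$, we get $w_M\le d^{C\iota}$, with $C$ depending only on $\kappa$.

Put $D_\tau=\sum_{m\le M}\tau^mD^{(m)}$ and $U_l=\sum_{m\le M}\tau^{m-1}U_{l,m}$. The recursion says that $\partial_\tau D_\tau=U_1=c_1\Gamma_1+\partial^*U_2$ and, for $l\ge2$,
$$
U_l+D_\tau\star U_l=c_l\Gamma_l+\partial^*U_{l+1}+\mathcal E_l,\qquad\mathcal E_l=\sum_{\substack{i,m\le M\\ i+m>M}}\tau^{i+m-1}D^{(i)}\star U_{l,m}. \tag{E.2}
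$$

**The error.** For a tensor field $U$ of order $l$, write $[U]=\mathbf E_G\langle U(G),(\nabla^lg)(G+D_\tau(G))\rangle$. Gaussian integration by parts and the chain rule give $[\partial^*U]=[U]+[D_\tau\star U]$. Hence (E.2) becomes
$$
[\partial^*U_l]=c_l[\Gamma_l]+[\partial^*U_{l+1}]+[\mathcal E_l].
$$
Telescoping over $l$, we obtain
$$
\frac d{d\tau}\mathbf E_G\,g(G+D_\tau(G))=[U_1]=\sum_{l=1}^kc_l[\Gamma_l]+\sum_{l=2}^k[\mathcal E_l].
$$
The first sum is the one in the statement. Uniformly in $g$ and $\tau$, the second is bounded by
$$
\sqrt{k!}\ \sum_{l=2}^k\ \sum_{i+m>M}\mathbf E_G\|(D^{(i)}\star U_{l,m})(G)\|_F.
$$
Every diagram here has size between $M+1$ and $2M$, and $d(d/N)^{M+1}\le d^{-4}$. By (E.1), this bound has mean at most $d^{C\iota-2}$ over $(a_j)$. In the same way, $\mathbf E\|D_1(G)\|_2^2\le d^{1+C\iota-\kappa/2}$. Choose $\iota$ with $C\iota\le\kappa/4$ and apply Markov's inequality. ∎
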